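# How wide is the last perceptron cone?

Claude

*Autonomous unpublished manuscript*

**A cube-root law for the aperture at capacity**

## Abstract

The weight vectors with which one neuron classifies $m$ random patterns in dimension $d$ form a convex cone, which closes at load $m/d=2$. We determine the rate at which it closes. For binary patterns at load $2-\epsilon$, the angular diameter is asymptotically between $(3\pi\epsilon)^{1/3}$ and twice that value, although typical solutions are only of order $\sqrt\epsilon$ apart. For Gaussian patterns presented one at a time, we follow the cone to the end. With $k=o(d)$ patterns still to be stored, its diameter has order $((k+1)/d)^{1/3}$. In particular, the last nonzero cone has diameter of order $d^{-1/3}$, while its width in a typical direction has order $d^{-1/2}$. The final margins converge after rescaling to an explicit renewal process. The proof combines an exact law for the patterns, seen from their maximum-margin center, with a Gaussian comparison in which the quadratic terms cancel.

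## 1 Result, exact question, and reading guide

The diameter of the feasible cone of one neuron satisfies

$$\boxed{D\asymp(2-u)^{1/3}\ \text{ as the load }u\uparrow2,\qquad D\asymp d^{-1/3}\ \text{ for the last nonzero cone.}}$$

The question comes from [1], which bounds the capacity of symmetric networks by showing that each neuron's entire cone is narrow near load two. That manuscript certifies Euclidean diameter at most $0.12$ at load $2-10^{-29}$, and at least $0.057$ at load $1.9$. Read as estimates in $\epsilon=2-u$, its upper bounds have order $\epsilon^{1/4}$ for Gaussian patterns and, up to a logarithm, $\epsilon^{1/8}$ for signs.

It does not ask for the true rate. The natural guess is $\sqrt\epsilon$, which is the order of both the angle between two typical solutions and the width in a fixed direction. That guess is too small.

**Proof status.** The first boxed statement is proved for binary patterns and the second for Gaussian patterns. Beyond textbook facts, four results are imported and stated where needed: Wendel's formula, Gordon's inequality, state evolution for message passing, and positive-orthant coercivity. The last two are used only for Theorem 1.1(a). The diameter is located between explicit constants, but its limiting constant is not determined.

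### 1.1 What the problem asks

Let $A\in\mathbb R^{m\times d}$ have rows $a_\mu^\top$, each a pattern multiplied by its label. Put $\mathcal C=\{w:Aw\ge0\}$, and let $D$ be the largest angle between two nonzero vectors of $\mathcal C$.

The *margin* $\kappa$ is the distance from zero to the convex hull of the rows. If $\kappa>0$, write the nearest point as $\kappa w_*$. The unit vector $w_*$ is the *center*, and $Aw_*\ge\kappa\mathbf 1$. Define

$$K=\{v\perp w_*:\ w_*+v\in\mathcal C\},\qquad R=\sup_{v\in K}\|v\|,\qquad t=4\phi_0\kappa,\quad \phi_0=(2\pi)^{-1/2}.$$

Every $w\in\mathcal C$ has $w\cdot w_*\ge0$. So if $R<\infty$, the section $w_*+K$ generates $\mathcal C$, and

$$\arctan R\le D\le2\arctan R. \tag{1}$$

In the *Gaussian process*, $a_1,a_2,\dots$ are independent $N(0,I_d)$ vectors, and a subscript $m$ refers to the first $m$ of them. Almost surely $\mathcal C_m\ne\{0\}$ exactly when $\kappa_m>0$. Let $M$ be the last such $m$. Wendel's formula [2, 3] is

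$$\mathbb P(M\ge m)=\mathbb P\{\operatorname{Bin}(m-1,\tfrac12)\le d-1\}. \tag{2}$$

Thus $M/d\to2$ in probability, and $\sum_{m>3d}\mathbb P(M\ge m)$ is exponentially small.

### 1.2 The three theorems

For $1<u<2$, let $\theta(u)$ be the unique root in $(0,\pi)$ of

$$u(\sin\theta-\theta\cos\theta)=\pi(2-u)(1+\cos\theta). \tag{3}$$

Then $\theta(u)^3\sim3\pi(2-u)$ as $u\uparrow2$.

**Theorem 1.1** (Binary patterns). *Let $A$ be a $\lfloor ud\rfloor\times d$ matrix of independent uniform signs, and fix $\eta>0$. There is $c=c(u,\eta)>0$ such that, for large $d$, with probability at least $1-e^{-cd}$:*

*(a) $D\ge(1-\eta)\theta(u)$, for any fixed $1<u<2$;*

*(b) $D\le(2+\eta)\theta(u)$, provided $2-u$ is sufficiently small in terms of $\eta$.*

The signed design of one neuron in [1], bias included, is such a matrix with $d=n$. The theorem therefore holds for all $n$ neurons simultaneously.

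An event has *overwhelming probability* if it fails with probability $O(d^{-j})$ for every fixed $j$, uniformly in the parameters allowed to vary.

**Theorem 1.2** (Aperture in terms of margin). *In the Gaussian process, let $e_m$ be a uniform random unit vector orthogonal to the center at time $m$. For every $\eta>0$ there is $t_0>0$ such that, with overwhelming probability, the following hold for all $m$ with $d^{-6/5}\le t_m\le t_0$. First,*

$$R_m^3\le(1+\eta)\,6\pi t_m.$$

*Second, every maximizer $v$ of $e_m\cdot v$ over $K_m$ satisfies*

$$\left|\frac{e_m\cdot v}{\sqrt{t_m}}-1\right|\le\eta,\qquad\left|\frac{\|v\|^3}{3\pi t_m/2}-1\right|\le\eta.$$

Thus advancing $\sqrt t$ in a typical direction requires a total displacement of order $t^{1/3}$. The radius $R_m$ is determined within a factor $4^{1/3}$.

**Theorem 1.3** (The last cones). *Let $Y$ have density $2\Phi(-\sqrt y)$ on $(0,\infty)$. Let $E_1,E_2,\dots$ be independent of $Y$ and of each other, each the squared negative part of a standard Gaussian.*

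*(a) For fixed $k\ge0$,*

$$d\,(t_M,t_{M-1},\dots,t_{M-k})\ \Longrightarrow\ (Y,\ Y+E_1,\ \dots,\ Y+E_1+\dots+E_k).$$

*(b) If $k\to\infty$ and $k=o(d)$, then $2d\,t_{M-k}/k\to1$ in probability.*

*Consequently, for every sequence $0\le k=o(d)$, the variable $(d/(k+1))^{1/3}D_{M-k}$ is bounded away from zero and infinity in probability.*

The rows have norm about $\sqrt d$, so the angular inradius is about $\kappa/\sqrt d$. The last cone therefore has three different scales:

| Inradius | Width in a typical direction | Diameter |
|---|---|---|
| $d^{-3/2}$ | $d^{-1/2}$ | $d^{-1/3}$ |

### 1.3 Why the exponent is one third

Near capacity, about $d$ constraints attain the margin at the center, which is as many as there are unknowns. This cancels the quadratic cost of the cheapest displacement of length $\rho$. What remains comes from the constraints whose slack or multiplier has order $\rho$. There are about $\rho d$ of them and each costs about $\rho^2$, against a budget of order $\kappa d$. Hence $\rho^3\asymp\kappa$.

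For the last cone, about $d^{2/3}$ constraints take part. This exceeds the $\sqrt d$ noise in Gaussian comparison. The time $M$ also fluctuates by $\sqrt d$, and we remove that fluctuation by conditioning exactly on the margin.

**Notation and reading order.** The standard Gaussian density and distribution function are $\phi,\Phi$. Operations such as $x_-=\max(-x,0)$ act coordinatewise, and the constants $c,C$ may change between lines. Part I proves Theorems 1.2 and 1.3; the exponent appears in Sections 3 and 4. Part II proves Theorem 1.1. Part III treats load $1.9$ and earlier work.

# Part I. The cube-root law for Gaussian patterns

## 2 The exact law of the patterns seen from their center

Fix $m,d$ and $\kappa>0$. The *reference model* $\mathbb P_\kappa$ consists of independent standard Gaussian $g\in\mathbb R^m$ and $G\in\mathbb R^{m\times(d-1)}$. Put

$$x=\max(g,\kappa),\qquad\lambda=(\kappa-g)_+,\qquad T=\mathbf 1\cdot\lambda,\qquad s=|\operatorname{supp}\lambda|.$$

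Let $Q$ be the orthogonal projector onto $\lambda^\perp$, and set $A^\circ=[\,x\ \ QG\,]$. If $\lambda\ne0$, then $A^{\circ\top}\lambda/T=(\kappa,0)$ and $x\ge\kappa\mathbf 1$. So $A^\circ$ has margin $\kappa$, its center is the first coordinate vector, and

$$K=\{v\in\mathbb R^{d-1}:x+QGv\ge0\}. \tag{4}$$

Given $(g,G)$, let $\nu_\mu=\mathbf 1\{g_\mu<\kappa\}+\operatorname{Poisson}(\kappa\lambda_\mu)$ independently, and put $N=\sum_\mu\nu_\mu$. Call a function $F$ *invariant* if $F(AO)=F(A)$ for every orthogonal $O$.

**Proposition 2.1** (Exact conditioning). *There is a weight $W(g,G)\ge0$, with $\mathbb E_\kappa[W\mid g]=1$ and $\mathbb E_\kappa[W^2\mid g]\le d^2$, such that for Gaussian $A$ and every invariant $F\ge0$,*

$$\mathbb E[F(A);\kappa(A)>0]=\int_0^\infty\mathbb E_\kappa\big[2T\,\mathbf 1\{N=d\}\,W\,F(A^\circ)\big]\,d\kappa. \tag{5}$$

*Proof.* Fix a set $I$ of $s$ rows, $1\le s\le d$, and put $\ell=d-s$. The matrix $\Sigma=A_IA_I^\top$ has the Wishart density

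$$Z_{s,d}^{-1}(\det\Sigma)^{(\ell-1)/2}e^{-\operatorname{tr}\Sigma/2},\qquad Z_{s,d}=2^{sd/2}\pi^{s(s-1)/4}\prod_{j=0}^{s-1}\Gamma\Big(\frac{d-j}2\Big).$$

The nearest point to zero in the affine hull of these rows has norm $\kappa=(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1/2}$. Its barycentric coordinates are proportional to $\omega=\Sigma^{-1}\mathbf 1/\|\Sigma^{-1}\mathbf 1\|$. Call $I$ *optimal* if $\omega>0$ and every other row has component greater than $\kappa$ along this point. Up to null sets, $\{\kappa(A)>0\}$ is the disjoint union over $I$ of these events.

Write $\Sigma=\kappa^2\mathbf 1\mathbf 1^\top+\Sigma'$. Then $\Sigma'$ annihilates $\omega$ and is positive definite on $\omega^\perp$. Let $\Delta$ be its determinant there. The triple $(\kappa,\omega,\Sigma')$, with $\mathbf 1\cdot\omega>0$, parametrizes the positive definite matrices bijectively, and $\det\Sigma=\kappa^2(\mathbf 1\cdot\omega)^2\Delta$.

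Differentiating $\Sigma'\omega=0$ gives $(d\Sigma')\omega=-\Sigma'\,d\omega$. In an orthonormal basis beginning with $\omega$, the change of variables is therefore block triangular, with Jacobian $2\kappa(\mathbf 1\cdot\omega)^2\Delta$. The density of the triple is

$$2Z_{s,d}^{-1}\,\kappa^\ell(\mathbf 1\cdot\omega)^{\ell+1}e^{-s\kappa^2/2}\cdot\Delta^{(\ell+1)/2}e^{-\operatorname{tr}\Sigma'/2}.$$

Given $(\kappa,\omega)$, the matrix $\Sigma'$ is thus Wishart on $\omega^\perp$ with $d+1$ degrees of freedom. By the duplication formula,

$$\frac{Z_{s-1,d+1}}{Z_{s,d}}=\frac{2^{(\ell-1)/2}\,\Gamma(\frac{d+1}2)}{\pi^{s/2}\,\ell!}=\frac{(2\pi)^{-s/2}}{\ell!}\int_0^\infty r^{\ell+1}e^{-r^2/2}\,r^{s-1}dr.$$

Substitute $\lambda_I=r\omega$. The law of $(\kappa,\omega)$ on $\{\omega>0\}$ is then the image of the density

$$\frac{2\kappa^\ell T^{\ell+1}}{\ell!}e^{-s\kappa^2/2}\prod_{\mu\in I}\phi(\lambda_\mu)=2T\,\frac{e^{-\kappa T}(\kappa T)^\ell}{\ell!}\prod_{\mu\in I}\phi(\kappa-\lambda_\mu).$$

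The fraction on the right equals $\mathbb P_\kappa(N=d\mid g)$.

By invariance, we may replace $A_I$ with $[\kappa\mathbf 1\ \ B]$ for any $s\times(d-1)$ matrix $B$ satisfying $BB^\top=\Sigma'$, and keep the other rows independent Gaussian. Their first coordinates must exceed $\kappa$. The choice $B=(QG)_I$ gives a Wishart matrix with $d-1$ degrees of freedom. Weighting by $W=\Delta/\mathbb E[\Delta\mid g]$ raises this to $d+1$. Before weighting, $\Delta$ is a product of independent $\chi_j^2$ variables with $\ell<j<d$, so

$$\mathbb E[W^2\mid g]=\prod_{j=\ell+1}^{d-1}\frac{j+2}j\le d^2.$$

Set $W=1$ when $s=0$ or $s>d$, and sum over $I$. ∎

**Corollary 2.2** (Polynomial cost of conditioning). *If $m\le3d$, $\mathcal I\subset(0,1]$, and $F$ is invariant with values in $[0,1]$, then*

$$\mathbb E[F(A);\kappa(A)\in\mathcal I]\le Cd^2\sup_{\kappa\in\mathcal I}\big(\mathbb E_\kappa F(A^\circ)\big)^{1/2}.$$

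*Proof.* Apply Cauchy–Schwarz in (5), using $\mathbb E_\kappa(TW)^2\le Cd^4$. ∎

Gardner's capacity function $\alpha$ is given by $1/\alpha(\kappa)=(1+\kappa^2)\Phi(\kappa)+\kappa\phi(\kappa)$. It is strictly decreasing, and $\alpha(\kappa)=2-2t+O(t^2)$.

**Corollary 2.3** (Margin and load). *With overwhelming probability, $|m/d-\alpha(\kappa_m)|\le d^{-0.48}$ for all $m$ with $0<\kappa_m\le1$. Also $\kappa_m\le1$ for all $m\ge3d/2$.*

*Proof.* By (2), assume $m\le3d$. For $\kappa\le1$, the $\nu_\mu$ are iid and uniformly subexponential, with mean $1/\alpha(\kappa)$. Where the stated inequality fails, Bernstein's inequality gives $\mathbb P_\kappa(N=d)\le2\exp(-cd^{0.04})$. Insert this in (5) using Cauchy–Schwarz. The second claim follows from $\kappa_m\le\|m^{-1}\sum_\mu a_\mu\|$. ∎

## 3 The cubic expansion

In Sections 3 and 4 we work in the reference model and assume

$$d^{-6/5}\le t\le t_0,\qquad|m/d-2|\le t^{3/8}. \tag{6}$$

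In each statement, $t_0$ is sufficiently small in terms of the fixed parameters.

A *feature* is a vector $f\in\mathbb R^m$, independent of $g$, whose entries are iid with mean zero, variance one, and $\mathbb Ee^{af_1}\le e^{a^2/2}$ for all real $a$. Let $n\in\{d-2,d-1\}$, and let $h\in\mathbb R^m$ and $\xi\in\mathbb R^n$ be further independent standard Gaussian vectors. Put $\gamma=2/(3\pi)$ and $\hat\lambda=\lambda/\|\lambda\|$. For $\tau\in\mathbb R$, $\sigma\ge0$ and $\beta>0$, define

$$\rho=\sqrt{\tau^2+\sigma^2},\qquad z=x+\tau f+\sigma h,\qquad r=\min(z,\lambda/\beta),\qquad y=z-r\ge0.$$

**Lemma 3.1** (Uniform expansion). *Fix $\beta\in[\frac12,2]$ and $\delta'>0$. With overwhelming probability, simultaneously for all $(\tau,\sigma)$ with $\rho^3\le20t$, we have $0<\|\lambda\|\le\sqrt m$, $\|r\|\le\sqrt m/2$, and*

$$\frac{\|z\|^2-\|y\|^2}d\approx\rho^2+(1-\beta)\gamma\rho^3,\qquad\frac{2\lambda\cdot y}d\approx\beta^2\gamma\rho^3, \tag{7}$$

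$$\frac{2\lambda\cdot x}d\approx t,\qquad\frac{\sigma^2\|\xi\|^2}d\approx\sigma^2,\qquad\frac{|\hat\lambda\cdot(z-x)|\,\|r\|}d\approx0. \tag{8}$$

*Here $\approx$ allows an additive error $\delta't+C|\tau|^3$.*

*Proof.* Consider one coordinate, and put $b=\kappa+\tau f+\sigma h$ and $a=|g-\kappa|$.

- If $g>\kappa$, then $z^2-y^2=(a+b)_-^2$ and $\lambda y=0$.
- If $g<\kappa$, then $z^2-y^2=b^2-(b-a/\beta)_+^2$ and $\lambda y=a(b-a/\beta)_+$.

On either side the density of $a$ is $\phi_0+O(\kappa+a)$, and the truncated terms vanish for $a>2|b|$. Since $\mathbb Eb^4=O(t^{4/3})$, integration over $a$ gives

$$\mathbb E(z^2-y^2)=\Phi(\kappa)\,\mathbb Eb^2+\frac{\phi_0}3\,\mathbb E(b_-^3-\beta b_+^3)+O(t^{4/3}),$$

$$\mathbb E\lambda y=\frac{\phi_0\beta^2}6\,\mathbb Eb_+^3+O(t^{4/3}).$$

The functions $b_\pm^3$ have Lipschitz second derivatives, so replacing $f$ with a Gaussian changes their means by $O(|\tau|^3)$. Hence $\mathbb Eb_\pm^3=2\phi_0\rho^3+O(|\tau|^3+t^{5/3})$. Multiply by $m/d=2+O(t^{3/8})$ and use $4\phi_0^2/3=\gamma$. This proves (7) in expectation, with error $O(t^{25/24}+|\tau|^3)$.

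Both summands lie in $[0,2b^2]$, so they are subexponential at scale $t^{2/3}$. By Bernstein's inequality, a deviation of either sum by $\delta'td/8$ has probability at most $2\exp(-cdt^{2/3})$, and $dt^{2/3}\ge d^{1/5}$. A grid of mesh $d^{-10}$ makes this uniform in $(\tau,\sigma)$, since all entries of $g,f,h$ are bounded by $\log d$ with overwhelming probability.

For (8), note that $\lambda\cdot x=\kappa T$ and $\mathbb ET=m(\phi_0+O(\kappa))$. Also $|r|\le|b|$ coordinatewise, so $\|r\|\le Ct^{1/3}\sqrt d$ with overwhelming probability. Finally, each of

$$\big|\|\xi\|^2/d-1\big|,\qquad|\hat\lambda\cdot f|/\sqrt d,\qquad|\hat\lambda\cdot h|/\sqrt d$$

exceeds a given small multiple of $t^{1/3}$ with probability at most $2\exp(-cdt^{2/3})$. ∎

## 4 Two Gaussian comparisons

We use Gordon's inequality [7] in the following form; see also [8]. Let $\mathcal U,\mathcal V$ be compact, let $a(u),b(v)$ be continuous vector-valued maps, and let $\psi$ be continuous. For a standard Gaussian matrix $G'$, independent standard Gaussian vectors $h,\xi$, and every real $L$,

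$$\mathbb P\Big\{\min_u\max_v\,[b^\top G'a+\psi]\le L\Big\}\le2\,\mathbb P\Big\{\min_u\max_v\,\big[\|a\|\,h\cdot b+\|b\|\,\xi\cdot a+\psi\big]\le L\Big\}. \tag{9}$$

No convexity is required. We call the bracket on the right the *auxiliary payoff*.

Below, $G'$ is an $m\times n$ standard Gaussian matrix independent of $(g,f)$, and (9) is applied conditionally on $(g,f)$. For $v=(\tau,v')\in\mathbb R\times\mathbb R^n$, put

$$\mathcal M(v)=x+Q(\tau f+G'v'),\qquad\Lambda_\beta(v)=\beta(1-\beta)\gamma\|v\|^3+\beta\tau^2.$$

**Lemma 4.1** (Excluded displacements). *Fix $\beta\in[\frac12,2]$ and $\delta\in(0,1)$. With overwhelming probability, $\|\mathcal M(v)_-\|\ge\delta t\sqrt d/20$ for every $v$ such that*

$$\|v\|^3\le20t,\qquad\Lambda_\beta(v)\ge(1+\delta)t.$$

*Proof.* The quantity $2\sqrt m\,\|\mathcal M(v)_-\|$ is the maximum of $-p\cdot\mathcal M(v)$ over $p\ge0$ with $\|p\|\le2\sqrt m$. Apply (9), minimizing over the stated set of $v$. With $\sigma=\|v'\|$, the auxiliary payoff is at least

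$$-p\cdot x-(Qp)\cdot(z-x)-\sigma\|\xi\|\,\|Qp\|.$$

Choose $p=\lambda-\beta r$. It is admissible by Lemma 3.1, and $Qp=-\beta Qr$. Use

$$2\sigma\|\xi\|\,\|Qr\|\le\sigma^2\|\xi\|^2+\|r\|^2,\qquad2r\cdot z-\|r\|^2=\|z\|^2-\|y\|^2.$$

The payoff is then at least

$$-\lambda\cdot x+\frac\beta2\big(\|z\|^2-\|y\|^2-\sigma^2\|\xi\|^2\big)-\beta\,|\hat\lambda\cdot(z-x)|\,\|r\|.$$

By (7) and (8), the terms $\sigma^2$ cancel, leaving the lower bound

$$\frac d2\big(\Lambda_\beta(v)-t-C\delta't-C|\tau|^3\big).$$

On our set, $\tau^2\le2(\Lambda_\beta+9t)\le20\Lambda_\beta$, so $|\tau|^3\le Ct^{1/3}\Lambda_\beta$. For small $\delta'$ and $t_0$, the payoff exceeds $\delta td/4$ throughout the set. Now use (9) and $m\le3d$. ∎

**Lemma 4.2** (Attained displacement). *Fix $\delta\in(0,1)$. With overwhelming probability, some $v$ with $\tau=\sqrt{(1-\delta)t}$ satisfies $\mathcal M(v)\ge0$.*

*Proof.* Take $\beta=1$, and choose $\sigma>0$ so that $\gamma\rho^3=(1-\delta/2)t$. Since $r_\mu=\lambda_\mu$ wherever $y_\mu>0$, we have $\|z\|^2-\|y\|^2=\|r\|^2+2\lambda\cdot y$. Lemma 3.1 gives $\|r\|^2/d\approx\rho^2-\gamma\rho^3=\sigma^2-\delta t/2$. For small $\delta'$ and $t_0$ it therefore yields

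$$\lambda\cdot y<\lambda\cdot x,\qquad\|r\|<\sigma\|\xi\|. \tag{10}$$

By the minimax theorem, it suffices to show that

$$\min_p\ \max_{\|v'\|\le\sigma}\ p\cdot\mathcal M(\tau,v')>0,$$

where $p$ ranges over the probability simplex. Apply (9) with $p$ as the minimizing variable, and choose $v'=\sigma\xi/\|\xi\|$. The auxiliary payoff is $p\cdot x+(Qp)\cdot(z-x)+\sigma\|\xi\|\,\|Qp\|$. Substituting $z=y+r$ turns it into

$$p\cdot y\ +\ (p\cdot\hat\lambda)\,\hat\lambda\cdot(x-y)\ +\ \big[(Qp)\cdot r+\sigma\|\xi\|\,\|Qp\|\big].$$

By (10), all three terms are nonnegative. The last is positive if $Qp\ne0$, and the second is positive otherwise. ∎

**Proof of Theorem 1.2.** By (2) and Corollary 2.3, we need only consider pairs $(m,t_m)$ satisfying (6). Let $F$ be the probability over $e_m$ that a conclusion fails. This function is invariant. By Corollary 2.2 and a union bound over $m\le3d$, it suffices to prove the conclusions with overwhelming probability in the reference model.

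There, rotation invariance lets us take $e_m$ to be the first coordinate vector of $\mathbb R^{d-1}$. Write $G=[f\ \ G']$, so that (4) reads $K=\{v:\mathcal M(v)\ge0\}$. Fix $\delta<1/50$.

Since $\Lambda_{1/2}(v)\ge\|v\|^3/(6\pi)$, Lemma 4.1 shows that $K$ misses the sphere $\|v\|^3=6\pi(1+\delta)t$. The set $K$ is convex and contains zero, so it lies inside this sphere. For each fixed $\beta\in[\frac12,2]$, the same lemma now gives

$$\Lambda_\beta(v)<(1+\delta)t\qquad\text{for all }v\in K. \tag{11}$$

The case $\beta=1$ and Lemma 4.2 show that a maximizer $v$ of $\tau$ has $\tau>0$ and $|\tau^2/t-1|\le\delta$. Put $q=\gamma\|v\|^3/t$. Then (11) gives $\beta(1-\beta)q<1-\beta+3\delta$. Taking $\beta=1\pm\sqrt\delta$, we obtain

$$\frac{1-3\sqrt\delta}{1+\sqrt\delta}<q<\frac{1+3\sqrt\delta}{1-\sqrt\delta}.$$

Choose $\delta$ small in terms of $\eta$. ∎

## 5 From the margin to the last cones

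Put $X_m=d\,t_m$. We first count how often this sequence visits an interval.

**Lemma 5.1** (Occupation density). *The measure $\sum_m\mathbb P(X_m\in\cdot)$ has a density $\iota_d$ on $(0,\infty)$. It is at most $C$ on $(0,4\phi_0d]$, and $\iota_d(y)\to2$ for each fixed $y>0$.*

*Proof.* Put $\kappa=y/(4\phi_0d)$. Regard $T_m,N_m$ as partial sums along an infinite iid sequence $(\lambda_\mu,\nu_\mu)$. By (5),

$$\iota_d(y)=\frac1{2\phi_0d}\sum_m\mathbb E_\kappa[T_m;N_m=d].$$

Both sums change only at indices with $g_\mu<\kappa$. Let $(\lambda_i',\nu_i')$ be the successive increments at these indices, so that $\nu_i'\ge1$. Let $T^*$ be the value of $T$ when $N$ hits $d$, and zero if it never does. After a hit, $N$ stays at $d$ for an independent geometric time of mean $1/\Phi(\kappa)$. Thus

$$\iota_d(y)=\frac{\mathbb E_\kappa T^*}{2\phi_0d\,\Phi(\kappa)},\qquad T^*\le\lambda_1'+\dots+\lambda_d'.$$

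Since $\mathbb E\lambda_1'=\kappa+\phi(\kappa)/\Phi(\kappa)$, this gives the uniform bound and $\limsup\iota_d(y)\le2$.

For fixed $y$ we have $\mathbb E(\nu_i'-1)=O(1/d)$. With probability tending to one, $\sum_{i\le d}(\nu_i'-1)\le\sqrt d$, and $\nu_i'=1$ for all $d-2\sqrt d<i\le d$. On this event $N$ hits $d$ after at least $d-\sqrt d$ increments. Hence $T^*/d\to2\phi_0$ in probability, and Fatou's lemma gives the matching lower limit. ∎

Let $H_m(\xi)=\sup_{v\in K_m}\xi\cdot v$, with $\xi$ an independent $N(0,I_d)$ vector. Given $k=o(d)$, equation (2) and Corollary 2.3 show that $t_{M-k}\to0$ in probability. Choose $t_*\to0$ so slowly that $dt_*\to\infty$ and $\mathbb P(t_{M-k}\le t_*)\to1$.

For a sequence $\eta_d\to0$, call $m$ *regular* if $d^{-6/5}\le t_m\le t_*$, $R_m\le\eta_d$, and

$$\mathbb P\big\{|H_m(\xi)/\sqrt{X_m}-1|>\eta_d\ \big|\ A_m\big\}\le d^{-10}.$$

If $\eta_d$ tends to zero slowly enough, Theorem 1.2, concentration of $\|\xi\|$, and Markov's inequality give

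$$\sum_m\mathbb P(0<t_m\le t_*,\ m\text{ is not regular})\longrightarrow0. \tag{12}$$

Here the range $t_m<d^{-6/5}$ contributes $O(d^{-1/5})$ by Lemma 5.1, and $m>3d$ is covered by (2). For regular $m$, the function $H_m$ is 1-Lipschitz with conditional mean $(1+o(1))\sqrt{X_m}$.

Condition on $A_m$ with $m$ regular, and add $j$ patterns. On $w_*+K_m$ their constraints read

$$g+\Xi v\ge0, \tag{13}$$

where $g\in\mathbb R^j$ and the matrix $\Xi$, acting on $w_*^\perp$, are independent standard Gaussian.

**Proof of Theorem 1.3(a).** Fix a compact interval $I\subset(0,\infty)$. We work with the measure $\sum_m\mathbb P(\,\cdot\,;X_m\in I)$ on pairs consisting of an index and an outcome. Its total mass is bounded by Lemma 5.1, and $o(1)$ below means convergence in this measure. By (12), we may assume that every index among $m,\dots,m+k+1$ that is at most $M$ is regular.

Fix $j\le k+1$, and let $a_0$ be one more independent $N(0,I_d)$ vector. Consider the image of $K_m$ under $v\mapsto(a_0\cdot v,\Xi v)\in\mathbb R^{j+1}$. Its support function in any fixed unit direction has the law of $H_m(\xi)$. Taking finite nets of directions shows that the image is within Hausdorff distance $o(1)$ of the centered ball of radius $\sqrt{X_m}$.

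The polyhedron defined by (13) has squared distance $S_j=\sum_{i\le j}(g_i)_-^2$ from zero. The set $|S_j-X_m|\le\delta$ has mass $O(\delta)$ by Lemma 5.1, so near-tangency can be discarded. Outside a set of vanishing mass, therefore, $M\ge m+j$ exactly when $S_j<X_m$.

In that case, $a_0\cdot v$ ranges over an interval of length $2\sqrt{X_m-S_j}+o(1)$ on the surviving part of $K_m$. Since $R_m\to0$, this is also the oscillation of $a_0\cdot w$ over the unit vectors of $\mathcal C_{m+j}$. Regularity at time $m+j$ shows that the same oscillation is $2\sqrt{X_{m+j}}+o(1)$. Hence

$$X_{m+j}=X_m-S_j+o(1).$$

Let $\psi$ be continuous with compact support in $(0,\infty)^{k+1}$. Summing over $m=M-k$ and using Lemma 5.1 gives

$$\mathbb E\psi(X_M,\dots,X_{M-k})\to2\int_0^\infty\mathbb E\big[\psi(y-S_k,\dots,y-S_1,y);\ S_k<y<S_{k+1}\big]\,dy.$$

Substitute $y'=y-S_k$ and reverse the first $k$ increments. The last increment contributes the factor $\mathbb P(E_1>y')=\Phi(-\sqrt{y'})$, so the limit is the asserted law. Its total mass is $2\mathbb EE_1=1$, and vague convergence is therefore weak convergence. ∎

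**Proof of Theorem 1.3(b).** Fix $\delta\in(0,1)$ and let $m$ be regular. If (13) has a solution in $K_m$, pairing it with $g_-$ gives $\|g_-\|\le H_m(\xi)$ for the standard Gaussian vector $\xi=\Xi^\top g_-/\|g_-\|$. The variable $\|g_-\|$ is 1-Lipschitz with mean $\sqrt{j/2}+O(1)$. Gaussian concentration yields

$$\mathbb P(M\ge m+k\mid A_m)\le Ce^{-ck}\qquad\text{if }X_m\le(1-\delta)k/2.$$

Conversely, by separation, (13) has a solution in $K_m$ if

$$\min_{p\ge0,\ \|p\|=1}\ \max_{v\in K_m}\ p\cdot(g+\Xi v)>0.$$

The auxiliary value in (9) is at least $H_m(\xi)-\|g_-\|-R_m\|h\|$, where $h\in\mathbb R^j$. Take $j=k+1$. Since $R_m\to0$, Gaussian concentration yields

$$\mathbb P(M\le m+k\mid A_m)\le Ce^{-cX_m}\qquad\text{if }X_m\ge(1+\delta)k/2.$$

Sum over $m$, using (12) and Lemma 5.1:

$$\mathbb P\big(|2X_{M-k}/k-1|\ge\delta\big)\le o(1)+Cke^{-ck}+C\int_{k/2}^\infty e^{-cy}\,dy\longrightarrow0.$$

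The statement about $D_{M-k}$ follows along subsequences from (a), (b), Theorem 1.2 and (1). ∎

# Part II. Transfer to binary patterns

Throughout this part $m=\lfloor ud\rfloor$, with $u\in(1,2)$ fixed, and $A$ is a sign matrix.

## 6 Partial replacement for the squared hinge

For a pair of unit vectors $w=(w_1,w_2)$, put $L(a,w)=(a\cdot w_1)_-^2+(a\cdot w_2)_-^2$. For a nonempty compact set $\mathcal T$ of pairs, put

$$Z_{\mathcal T}(A)=\min_{w\in\mathcal T}\frac1m\sum_\mu L(a_\mu,w).$$

Call $\mathcal T$ *flat off* $J\subset[d]$ if every coordinate outside $J$ of every vector in it has magnitude at most $d^{-1/4}$. Let $A^J$ be obtained by replacing the columns outside $J$ with independent Gaussian columns.

**Lemma 6.1** (Replacement). *For each $\delta>0$ there is $c>0$ such that, for large $d$, uniformly over $J$ and sets $\mathcal T$ flat off $J$,*

$$\mathbb P\{|Z_{\mathcal T}(A)-\mathbb EZ_{\mathcal T}(A^J)|>\delta\}\le e^{-cd}.$$

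*Proof.* Take a $\zeta$-net $\mathcal N\subset\mathcal T$ with at most $(C/\zeta)^{2d}$ points, and set

$$\Psi(A)=-\frac1{bm}\log\sum_{w\in\mathcal N}\exp\Big(-b\sum_\mu L(a_\mu,w)\Big).$$

Then $|\Psi-Z_{\mathcal T}|\le C\zeta\|A\|_{\rm op}^2/m+Cb^{-1}\log(C/\zeta)$. For both ensembles, $\|A\|_{\rm op}^2/m$ has bounded mean and is at most $C$ outside probability $e^{-d}$. It therefore suffices to treat $\Psi$ with $\zeta,b$ fixed.

Let $\langle\cdot\rangle$ be the Gibbs average with row $\mu$ omitted. Restoring that row adds $-b^{-1}\log V(a_\mu)$ to $m\Psi$, where $V(a)=\langle e^{-bL(a,w)}\rangle$. By Jensen's inequality,

$$0\le-b^{-1}\log V(a)\le\langle L(a,w)\rangle,\qquad\mathbb E_a\,e^{\langle L(a,w)\rangle/8}\le\sqrt2. \tag{14}$$

The row martingale differences of $m\Psi$ are thus conditionally subexponential. This gives exponential concentration of $\Psi$ about its mean.

It remains to compare means. Let $a$ be a sign row and $a'$ a hybrid row. For fixed $j$, the power $V(a)^j$ is an average of one fixed bounded Lipschitz function of $2j$ linear forms in $a$. Their coefficient vectors are unit and flat off $J$. Lindeberg replacement of the coordinates outside $J$ gives $\mathbb EV(a)^j-\mathbb EV(a')^j=o(1)$, uniformly in the Gibbs measure.

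By (14), $\log V$ is uniformly integrable. Truncate the logarithm from below and approximate it uniformly by polynomials on $[0,1]$. This gives $\mathbb E\log V(a)-\mathbb E\log V(a')=o(1)$ uniformly. Replacing the $m$ rows one at a time proves $\mathbb E\Psi(A)-\mathbb E\Psi(A^J)=o(1)$. ∎

## 7 The upper bound: heavy coordinates as one feature

Let $t(u)=4\phi_0\,\alpha^{-1}(u)$, so that $t(u)\sim(2-u)/2$. Fix $\delta<1/50$ and define $\rho$ by

$$\rho^3=6\pi(1+2\delta)\,t(u).$$

Then $\rho/\theta(u)\to(1+2\delta)^{1/3}$ as $u\uparrow2$. It suffices to prove $D\le2\rho$ for $u$ close to two.

**Lemma 7.1** (Robust aperture with one extra feature). *Let $u$ be close enough to two. Let $B$ be an $m\times d'$ Gaussian matrix with $d'/d\to1$, and let $f$ be an independent feature. There is $c_1>0$ such that, with probability tending to one uniformly in the law of $f$,*

$$\|([B\ \ f]\,w)_-\|\ge c_1\sqrt m$$

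*for every unit $w$ at angle at least $\arctan\rho$ from $(w_*(B),0)$.*

*Proof.* By (2) and Corollary 2.3, $t(B)\to t(u)$ in probability. Condition (6), in dimension $d'$, holds for $t$ in a small neighborhood of $t(u)$. By Corollary 2.2, it suffices to prove the claim with overwhelming probability in the reference model for such $t$.

Replacing $f$ by $Qf$ changes the norm by at most $|\hat\lambda\cdot f|$, which is at most $\log d$ with overwhelming probability. After this replacement, call the norm $\mathcal L(w)$. Write $w=\cos\varphi\,w_*+\sin\varphi\,\hat v$, with $\hat v\perp w_*$ a unit vector.

The sphere $\|v\|=\rho$ lies in the set excluded by Lemma 4.1 with $\beta=1/2$. Since $x\ge0$ and $\cos\varphi\le\rho^{-1}\sin\varphi$,

$$\mathcal L(w)\ge\rho^{-1}\sin\varphi\,\|\mathcal M(\rho\hat v)_-\|\ge c\sqrt m\,\sin\varphi.$$

If $\cos\varphi<0$, pairing the margins with $\hat\lambda$ also gives

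$$\mathcal L(w)\ge|\cos\varphi|\,\hat\lambda\cdot x\ge c\sqrt m\,|\cos\varphi|.$$

These two bounds cover $\arctan\rho\le\varphi\le\pi$. ∎

**Proof of Theorem 1.1(b).** Let $J$ have size $\lceil2\sqrt d\rceil$, and choose $e_1,e_2$ from a $1/d$-net of the unit sphere of $\mathbb R^J$. There are $\exp O(\sqrt d\log d)$ triples $(J,e_1,e_2)$. For each, let $\mathcal T$ consist of the unit pairs that are flat off $J$, have angle at least $2\arctan\rho$, and satisfy $(w_i)_J\in\mathbb Re_i$ for $i=1,2$.

Apply Lemma 7.1 to the Gaussian block of $A^J$, with each of the features $A_Je_1$ and $A_Je_2$. In every pair of $\mathcal T$, one vector makes angle at least $\arctan\rho$ with the center of that block. Hence $\mathbb EZ_{\mathcal T}(A^J)\ge c_1^2/2$ for large $d$. Lemma 6.1 and a union bound give $Z_{\mathcal T}(A)\ge c_1^2/4$ for all triples, outside probability $e^{-cd}$.

Suppose $\mathcal C$ contains unit vectors at angle at least $2\rho$. Let $J$ contain all coordinates where either exceeds $d^{-1/4}$ in magnitude. Round the directions of their restrictions to $J$ to net points, preserving the norms. Each vector moves by at most $1/d$, so for large $d$ the new pair lies in one of the sets $\mathcal T$. Since $\|A\|_{\rm op}^2\le md$, this gives $Z_{\mathcal T}(A)\le2/d$, a contradiction. ∎

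## 8 The lower bound at every load

We build two approximate solutions for a Gaussian matrix $G\in\mathbb R^{m\times d}$ by pushing in opposite directions. Put $B=G/\sqrt d$. Independently of $G$ and of each other, take $e\sim N(0,(1-u/2)I_d)$ and $w_1^0,w_2^0\sim N(0,I_d)$. For $i=1,2$, set $z_i^{-1}=0$ and

$$z_i^j=Bw_i^j-(z_i^{j-1})_-,\qquad w_i^{j+1}=B^\top(z_i^j)_-+\frac u2\,w_i^j+(-1)^ie.$$

This is approximate message passing with two-column iterates and Onsager coefficients $1$ and $-u/2$. The state evolution theorem [9, 10] gives the following limits in probability, for any fixed number of steps. The joint empirical law of the coordinates of the $z_i^j$ converges, with second moments, to that of centered Gaussian variables $Z_i^j$. Moreover,

$$\frac{w_i^j\cdot w_{i'}^{j'}}d\to\mathbb EZ_i^jZ_{i'}^{j'},\qquad\mathbb EZ_i^{j+1}Z_{i'}^{j'+1}=(-1)^{i+i'}\Big(1-\frac u2\Big)+u\,\mathbb E(Z_i^j)_-(Z_{i'}^{j'})_-.$$

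We also use positive-orthant coercivity [1, Theorem 15.1], which follows as well from [11, Theorem 9.1]. For a sign matrix at load $u<2$, there is $c_2>0$ such that, outside probability $e^{-cd}$,

$$\|A^\top p\|\ge c_2\sqrt m\,\|p\|\qquad\text{for all }p\ge0. \tag{15}$$

**Proof of Theorem 1.1(a).** By induction, all $Z_i^j$ have variance one. For standard Gaussians $Z,Z'$ with correlation $q=\cos\theta$,

$$\mathcal K(q):=2\,\mathbb EZ_-Z'_-=\cos\theta+\frac{\sin\theta-\theta\cos\theta}\pi,\qquad\mathcal K'(q)=1-\frac\theta\pi.$$

The two maps $q\mapsto\pm(1-u/2)+(u/2)\mathcal K(q)$ are therefore contractions of $[-1,1]$. The plus map governs the correlation between consecutive iterates of one run, and its fixed point is $1$. The minus map governs the correlation between the two runs, and by (3) its fixed point is $\cos\theta(u)$.

Since $Bw_i^j=(z_i^j-z_i^{j-1})+(z_i^{j-1})_+$, we have $\|(Bw_i^j)_-\|\le\|z_i^j-z_i^{j-1}\|$. Take $j$ large and normalize. For each $\delta>0$, with probability tending to one, $G$ then has a unit pair with angle at least $(1-\eta/2)\theta(u)$ and mean loss at most $\delta$.

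Let $\mathcal T$ be the set of unit pairs with at least this angle that are flat off $J=\varnothing$. An independent uniform rotation preserves the law of $G$ and makes the pair flat with probability tending to one. Hence $Z_{\mathcal T}(G)\to0$ in probability. It also converges in mean, since $Z_{\mathcal T}(G)\le2\|G\|_{\rm op}^2/m$. By Lemma 6.1, for each $\delta>0$ we have $Z_{\mathcal T}(A)\le\delta$ outside probability $e^{-cd}$.

Finally, project each vector $w$ of a minimizing pair onto $\mathcal C$. The projection has the form $w+A^\top p$ with $p\ge0$, and it is orthogonal to $A^\top p$. Thus

$$\|A^\top p\|^2=-p\cdot Aw\le\|p\|\sqrt{\delta m}.$$

By (15), the projection moves $w$ by at most $\sqrt\delta/c_2$. For small $\delta$, the two projections have angle at least $(1-\eta)\theta(u)$. ∎

# Part III. Consequences and the remaining problem

## 9 What the law implies at load 1.9, and what remains open

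The final comparison in [1, (17)] requires $2\rho^2<\gamma_{\rm full}$, where the reciprocity gap $\gamma_{\rm full}$ is at most one. In the version used there, $\rho$ bounds the Euclidean diameter of the unit feasible vectors. The comparison therefore needs $\cos D>3/4$.

Substituting $\cos\theta=3/4$ in (3) gives $u=1.9574\ldots$, and $\theta(u)$ decreases in $u$. By Theorem 1.1(a), **no improvement of the gap can make the diameter comparison work at a load $u\le1.957$.** At load $1.9$ we have $\theta(u)>0.95$, so the Euclidean diameter exceeds $0.91$. The bound in [1, Lemma 25.3] is $0.057$. This does not exclude an argument based on a radius about chosen centers, since a radius can be as small as half the diameter.

Two questions remain open. The first is whether $R^3/t$ converges to a constant, which would have to lie in $[3\pi/2,6\pi]$. Maximizing a norm over a polytope is nonconvex and resembles the negative-margin perceptron [16]. An answer may need a variational formula of the type in [24]. The second is whether Theorem 1.3 holds for binary patterns. Lemma 6.1 works at a fixed distance from capacity and cannot resolve single patterns.

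## 10 Earlier work and model distinctions

Wendel [2] and Cover [3] determined when the cone closes. Gardner [4] computed the optimal margin, the volume and the typical overlap; rigorous treatments include [5, 6]. Corollary 2.3 is a quantitative form of her margin formula. The limiting margin distribution $\max(g,\kappa)$ appears in Kepler and Abbott [17], and Proposition 2.1 is an exact finite-size counterpart. Its proof is a computation of Blaschke–Petkantschin type. Related exact formulas for Gaussian polytopes are in [14].

Conic integral geometry gives face numbers and intrinsic volumes of random cones [12, 13]. At fixed load, it already gives the half-width $\sqrt{1-u/2}$ in a typical direction. None of these quantities determines the diameter. Radii of high-dimensional random polytopes were estimated for the zero cell of a Poisson tessellation [15] and for the negative-margin perceptron [16]. Those polytopes contain a prescribed point and never become empty. To our knowledge, the only earlier quantitative bounds on the diameter at the closing threshold are those of [1], and the last cone has not been described before.

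The equality between the numbers of tight constraints and unknowns is the isostaticity of jamming theory [18]. A cubic cost for leaving an optimum was proposed by Aldous and Percus for matchings and tours [19]. The function $\mathcal K$ is the arc-cosine kernel of Cho and Saul [20], whose cubic term is familiar from deep rectifier networks [21].

Applying Gordon's inequality after conditioning on an optimizer follows an idea of Celentano and Montanari [22]. Here the conditioning is exact and costs only a polynomial factor, which is what allows margins of order $1/d$. The moment argument in Lemma 6.1 follows Montanari and Saeed [23]. Keeping the heavy columns while replacing the others follows [11] and [1].
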